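# Data-Driven Sequential Search with a Known Range of Values

Claude

*Autonomous unpublished manuscript*

## Abstract

We study discounted sequential search with recall when the value distribution is unknown, except that no alternative is worth more than $R$ times the outside option. A policy is judged by its worst-case ratio of expected reward to that of Pandora's rule, which knows the distribution. For $R\le 100$ and every discount factor, we determine the maximin ratio over all policies and attain it with a declining reservation value. As $R\to\infty$, we show that the best ratio that can be guaranteed for every discount factor is $1/e+\Theta((\ln R)^{-2/3})$. The corresponding ratio is $1/e+\Theta(R^{-1/2})$ for static policies. For reservation policies, including time-varying and randomized ones, it is $1/e+\Theta((\ln\ln R/\ln R)^2)$. Reservation policies are therefore optimal for moderate ranges, but strictly suboptimal for wide ranges and patient searchers. Our policy for wide ranges looks for near ties among the three best values observed. The exponent $2/3$ also governs the value of moment bounds as the discount factor tends to one.

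## 1 Introduction

We study the search problem of Weitzman (1979) for a decision maker (DM) who does not know the distribution of values. Brown and Uru (2025) ask what fraction of the full-information reward such a DM can guarantee. They show that a *static* policy, which fixes the number of explorations in advance, guarantees $1/e$. They also show that no policy guarantees more than $1/2$ for all discount factors. The underlying question is how much the observed values are worth to the DM, and how she should use them.

Their DM knows nothing about the scale of values. In most applications, she has an outside option and can bound the best conceivable value by some multiple $R$ of it. This is the setting of Schlag and Zapechelnyuk (2021), who study guarantees that must hold after every history and describe the ex ante problem as unsolved. We study the ex ante problem, with no restriction on the shape of the distribution.

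We obtain two main results. For $R\le100$, we solve the problem exactly for every discount factor (Theorem 1). For $R\to\infty$, we find the exact order of what the DM can gain over $1/e$, uniformly in the discount factor (Theorem 2). We do the same for the two standard classes of policies.

| Policies | Best guarantee minus $1/e$, as $R\to\infty$ |
|---|---|
| Static (Proposition 2) | $\Theta(R^{-1/2})$ |
| Reservation (Theorem 3) | $\Theta((\ln\ln R/\ln R)^2)$ |
| All (Theorem 2) | $\Theta((\ln R)^{-2/3})$ |

A static policy quickly loses the benefit of a known range, whereas an adaptive policy loses it very slowly. As a by-product, the gap between $1/e$ and $1/2$ for arbitrary distributions closes at $1/e$. We do not determine the exact ratio for $R>100$ or the constants in the last two rows.

The closest earlier guarantees are those of Schlag and Zapechelnyuk (2021), which also hold ex ante. They include $2/3$ for $R\le 6$ and $1/4$ for all $R$. Guo et al. (2026) solve a related problem with two outcomes and additive costs. Correa et al. (2019) use Ramsey's theorem to prove a $1/e$ limit for finite-horizon stopping with an unknown distribution. Gravin et al. (2023) study how large a range makes numerical values uninformative in ordinal problems. Rothschild (1974) discusses failures of the reservation property under Bayesian learning.

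Our performance limit builds on two known ideas. The first is that a scale family can hide whether the best observation is near the top of the support (Samuels 1981, Ferguson 1989). Brown and Uru use this for uniform distributions. The second is the squared-cosine prior for a bounded parameter (Bickel 1981). All proofs are in the appendices.

## 2 Model

Values $\tilde v_1,\tilde v_2,\dots$ are nonnegative and independent, with a common unknown distribution $F$ of finite mean. The DM knows the discount factor $\delta\in(0,1)$ and has an outside option $x_0\ge0$. If she stops after $n\ge 0$ explorations, she receives $\delta^nM_n$, where $M_n:=\max\{x_0,\tilde v_1,\dots,\tilde v_n\}$. Never stopping yields zero. A policy $\pi$ maps histories to stopping probabilities. We write $\tau$ for its number of explorations and $V^\pi_F$ for its expected reward.

Let $\nu:=\delta/(1-\delta)$ and $w(\lambda):=\lambda/(1+\lambda)$. If $F$ is known, the optimal expected reward is the *Pandora benchmark* (Weitzman 1979)
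$$V_F^*=\max\{x_0,r_F\},\qquad\text{where}\quad r_F=\nu\,\mathbb E[(\tilde v-r_F)^+].$$

Unless stated otherwise, $x_0=1$ and $F$ is any distribution on $[0,R]$, where $R>1$ is known. We put $L:=\ln R$. The *maximin ratio* is
$$\rho(\delta,R):=\sup_\pi\inf_F\frac{V_F^\pi}{V_F^*}.$$

A *static policy* chooses $\tau$ in advance, possibly at random. A *reservation policy* chooses thresholds $a_0,a_1,\dots\in[0,\infty]$ in advance, possibly at random, and stops at the first $n$ with $M_n\ge a_n$. We let $\rho_{\rm ALL}(R):=\inf_\delta\rho(\delta,R)$. We define $\rho_{\rm STATIC}(R)$ and $\rho_{\rm RES}(R)$ in the same way, restricting the supremum to the relevant class. The letters $c,C$ denote positive absolute constants that may change from line to line.

Brown and Uru have no outside option. If values in their model are known to lie in $[1,R]$, the maximin ratio is between $\rho(\delta,R)$ and $\rho(\delta,R)/\delta$. For the lower bound, treat the first value as an outside option. For the upper bound, run a policy for their model on the values $\max\{1,\tilde v_n\}$, whose benchmark is at least $\delta V_F^*$. The two models therefore have the same $\rho_{\rm ALL}(R)$.

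## 3 Maximin Ratio for Moderate Ranges

In this section and Appendix A, we divide all values by $R$. Thus $x_0=1/R$ and $F$ is supported on $[0,1]$.

We first define a way to search until the expected discount reaches a given level. Let $U$ be uniform on $(0,1)$, and for $y\in(0,1]$ put
$$y_n:=\delta^n\big(1-(1-\delta)U\big),\qquad N_y:=\min\{n\ge0:y_n\le y\}.$$
Then $N_y$ takes at most two values, which are consecutive, and $\mathbb E[\delta^{N_y}]=y$. For $\lambda\in[0,\nu]$, let
$$G_y(\lambda):=\mathbb E\Big[\big(\delta(1-\lambda/\nu)\big)^{N_y}\Big].$$
This is the discounted probability that $N_y$ explorations all miss an event of probability $\lambda/\nu$. Let $\rho_2(\delta,R)$ be the largest $\rho\in[1/2,1]$ such that
$$\big(w(\lambda)-x_0\big)G_\rho(\lambda)\le(1-\rho)\,w(\lambda)\qquad\text{for all }\lambda\in[0,\nu].\tag{1}$$
The value $\rho=1/2$ satisfies (1) because $G_y\le y$.

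**Proposition 1** *For $\delta\in(0,1)$ and $R>1$, no policy guarantees more than $\rho_2(\delta,R)$, even if $F$ is known to be supported on $\{0,1\}$.*

We now construct a policy for arbitrary $F$. If $\rho_2=1$, then $x_0\ge\delta$ and $\pi_{\rm res}$ stops at once. Otherwise, define
$$X(y):=\max_{0\le\lambda\le\nu}\;w(\lambda)\Big(1-\frac{1-\rho_2}{G_y(\lambda)}\Big)^+,$$
where the expression is read as zero if $G_y(\lambda)=0$. This is the smallest fallback value that justifies giving up after $N_y$ explorations when a value of $1$ may remain unseen. The policy $\pi_{\rm res}$ draws $U$ once and stops at the first $n$ with $M_n\ge X(y_n)$.

**Theorem 1** *For $\delta\in(0,1)$ and $1<R\le100$, we have*
$$\rho(\delta,R)=\inf_F\frac{V_F^{\pi_{\rm res}}}{V^*_F}=\rho_2(\delta,R).$$
*That is, the reservation policy $\pi_{\rm res}$ is maximin optimal among all policies.*

The difficulty is that nature may offer a value that Pandora accepts at once but $\pi_{\rm res}$ accepts only after a delay. Such a value is small, so the DM's fallback is large relative to it. We show that the fallback pays for the delay when $R\le100$.

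For comparison, we also solve the problem for static policies.

**Proposition 2** *For $R>1$, $\rho_{\rm STATIC}(R)$ is the root in $(1/e,1)$ of $1+e\rho\ln\rho=1/R$. In particular, $\rho_{\rm STATIC}(R)-1/e\sim(\sqrt2/e)R^{-1/2}$ as $R\to\infty$.*

We have $G_y(\lambda)\le y^{1+\lambda}$, with convergence as $\delta\to1$. For $R\le100$, we therefore obtain $\rho_{\rm ALL}(R)$ by using this limit in (1). It is about $64\%$ at $R=10$ and $54\%$ at $R=100$. Static policies guarantee about $54\%$ and $42\%$, respectively.

## 4 Maximin Ratio for Wide Ranges

When the range is wide, a value far above its predecessors may be the rare prize that Pandora seeks. It may also be negligible beside that prize. We describe our policy in continuous time, which is justified by the following lemma.

**Lemma 1** *Suppose alternatives arrive as a Poisson process of rate $\nu$, and stopping at time $s$ yields $e^{-s}$ times the best available value. For every bounded stopping rule in this model, there is a policy in the original model with the same expected reward under every $F$.*

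Fix $\eta\in(0,1/4]$. We combine two rules.

**Deadline Rule.** Stop at the first time $s$ at which the best available value $x$ satisfies $s\ge T(x)$, where
$$T(x):=1-2\eta+\eta\min\Big\{1,\Big(\frac{2L-\ln x}{3L}\Big)^+\Big\}.$$

**Tie Rule.** At time $1$, let $Y_1\ge Y_2\ge Y_3$ be the three largest among the observed values and three copies of $x_0$. Stop at time $1+u$, where
$$u:=\begin{cases}0&\text{if }Y_2\le Y_1/2,\\ 1&\text{if }Y_2>Y_1/2\text{ and }Y_3<Y_1/4,\\ \eta&\text{otherwise.}\end{cases}$$

The policy $\pi_{\rm tie}$ follows the deadline rule with probability $24/25$ and the tie rule otherwise. If ordinary values lie far below a rare prize, the deadline rule gains by searching longer while it holds only ordinary values. If they lie close to the prize, they occupy few orders of magnitude. Near ties are then frequent, and the tie rule gains. The guarantee requires only that the benchmark lie in a known range.

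**Proposition 3** *Let $R\ge e$, $\delta\in(0,1)$ and $x_0\ge0$. There is a policy that earns at least $(1/e+cL^{-2/3})V_F^*$ under every $F$ with $1\le V_F^*\le R$. For large $R$, one such policy is $\pi_{\rm tie}$ with $\eta$ a small constant multiple of $L^{-1/3}$.*

We next give a matching limit for all policies, again with $x_0=1$.

**Proposition 4** *Let $R\ge e$ and $\delta\in[1/2,1)$. Suppose a policy earns at least $\rho V_F^*$ under every $F$ on $[0,R]$ with $\mathbb P(\tilde v>1)\le(L+2)/\nu$. Then $\rho\le1/(e\delta)+CL^{-2/3}$.*

In the proof, nature spreads log-values at rate about $\varepsilon$ below an unknown endpoint. Knowing that the endpoint is bounded gains the DM $O((\varepsilon L)^{-2})$. Nature then imitates these distributions by mixtures in which the prize is well separated from the other values, at a cost of $O(\varepsilon)$. The two terms balance at $\varepsilon=L^{-2/3}$. Combining Propositions 3 and 4 gives our second main result.

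**Theorem 2** *For $R\ge e$ and $\delta\in[1/2,1)$, we have*
$$\frac1e+\frac{c}{(\ln R)^{2/3}}\;\le\;\rho(\delta,R)\;\le\;\frac1{e\delta}+\frac{C}{(\ln R)^{2/3}}.$$
*The lower bound holds for all $\delta\in(0,1)$. In particular, $\rho_{\rm ALL}(R)=1/e+\Theta((\ln R)^{-2/3})$.*

Since $\rho_2\ge1/2$, Theorem 1 cannot extend to all $R$. We do not claim that $100$ is the largest range for which it holds.

**Reservation Policies.** Thresholds on the best observed value cannot attain the rate in Theorem 2.

**Theorem 3** *As $R\to\infty$, we have $\rho_{\rm RES}(R)=1/e+\Theta\big((\ln\ln R/\ln R)^2\big)$. Moreover, for every sufficiently large $R$ and all $\delta$ sufficiently close to $1$, no reservation policy is maximin optimal.*

**Moment Information.** Moment bounds confine the benchmark to a range that grows with the DM's patience. This gives the following result in the original model of Brown and Uru.

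**Corollary 1** *Fix $k\ge1$. Suppose $x_0=0$ and the DM knows only that $\mathbb E[\tilde v]\ge1$ and $\mathbb E[\tilde v^k]\le2$. As $\delta\to1$, the maximin ratio is $1/e+\Theta\big((\ln\frac1{1-\delta})^{-2/3}\big)$, with constants depending on $k$.*

## A Proofs for Section 3

Fix $\lambda\in[0,\nu]$. Write $w=w(\lambda)$, $G_y=G_y(\lambda)$, $u=1+\lambda$, $p=\lambda/\nu$ and $q=\delta(1-p)=1-(1-\delta)u$.

The map $y\mapsto G_y$ linearly interpolates the points $(\delta^n,q^n)$, and we set $G_0=0$. Its slopes are $u(1-p)^n$, so it is nondecreasing and convex. On $[\delta^{n+1},\delta^n]$ it equals $q^n(1-u(1-y\delta^{-n}))$. Convexity and Bernoulli's inequality give
$$1-u(1-y)\le G_y\le y^u.\tag{2}$$

Let $J$ be the time of the first success in independent trials with success probability $p$. For any $N$ independent of $J$,
$$\mathbb E[\delta^J;J\le N]=w\,(1-\mathbb E[q^N]),\qquad \mathbb E[\delta^N;J>N]=\mathbb E[q^N].\tag{3}$$

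For $0<\rho\le y\le1$, put $k(y):=(1+ey\ln y)/y^2$ and $S(y):=\rho y\,k(y)$. By (2), $G_y\le y$ and $eu\ln(1/y)\,G_y\le1$. Hence $y-\rho w=(y-\rho)+\rho/u\ge(1-S(y))G_y$, that is,
$$y-G_y\ge\rho w-S(y)G_y.\tag{4}$$

**Proof of Proposition 1.** Suppose a policy guarantees $\rho\ge1/2$. Let $N$ be its number of explorations when all values are zero. The point mass at zero gives $\mathbb E[\delta^N]\ge\rho$. Jensen's inequality then gives $\mathbb E[q^N]=\mathbb E[G_{\delta^N}]\ge G_\rho$.

Now let $F$ put mass $p$ on $1$ and the rest on $0$, so that $r_F=w$. If $w>x_0$, then (3) yields
$$\rho w\le w-(w-x_0)\mathbb E[q^N]\le w-(w-x_0)G_\rho.$$
This is (1). If $w\le x_0$, then (1) is immediate. ∎

In the next two proofs, $\rho=\rho_2<1$. The function $X$ is continuous and nondecreasing, and $X(\rho)\le x_0$. By its definition,
$$w(1-G_y)\ge\rho w-X(y)G_y.\tag{5}$$

**Lemma 2** *Let $x_0\ge1/100$, $\rho\le y<\delta$ and $y\le z<1$. Put $\omega=(1-z)/(1-y)$ and $\bar x=\max\{x_0,X(y)\}$. Then $X(z)\big[(1-\omega)\bar x+\omega S(y)\big]\le\bar x$.*

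**Proof.** We first check that $\rho\ge0.54$. For all $\lambda\ge 0$,
$$w\,\big(1-0.46\cdot0.54^{-1-\lambda}\big)\le\frac{\lambda(0.15-0.52\lambda)}{1+\lambda}\le0.01.$$
By (2), the value $0.54$ therefore satisfies (1).

Put $o=\rho/(1-\rho)$, $\xi=\sqrt{(1-y)/(oy)}$ and $\zeta=\sqrt{(1-z)/(oz)}$. Then $0<\zeta\le\xi<1$. By (2), $1/G_z\ge z^{-u}\ge1+u(1-z)/z$, so
$$X(z)\le\max_{u\ge1}\rho(1-1/u)(1-u\zeta^2)=\rho(1-\zeta)^2.$$

For a lower bound on $X(y)$, define $g$ by $g/(1-g)=\sqrt{y/(o(1-y))}$. Then $1-\rho\le g\le y$. Since $y<\delta$, the choice $u=(1-g)/(1-y)$ lies in $[1,1+\nu]$. For this choice, (2) gives $G_y\ge g$, so
$$X(y)\ge\frac{y-g}{1-g}\cdot\frac{g-1+\rho}{g}=\rho y(1-\xi)^2.$$
Also $1/(\rho y)=(1+1/o)(1+(1-y)/y)\ge(1+\xi)^2$. Therefore
$$K:=\frac{S(y)}{\bar x}\le\frac{k(y)}{\max\{(1-\xi)^2,\,(1+\xi)^2/100\}}.\tag{6}$$
The function $k$ increases on $[1/2,1]$, because $y^3k'(y)=ey(1-\ln y)-2>0$ there. Moreover, $k(1)=1$.

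We must show that $X(z)(1+\omega(K-1))\le1$, and we may assume $K>1$. Since $\rho\omega=(\rho/y)z\zeta^2/\xi^2\le z\zeta^2/\xi^2$, it suffices to prove
$$z\,\zeta^2(1-\zeta)^2\,\frac{K-1}{\xi^2}\le1-\rho(1-\zeta)^2.\tag{7}$$

*Case $\xi\le1/3$.* By (6), $K-1\le\xi(2-\xi)/(1-\xi)^2$. Also $\zeta(1-\zeta)^2\le\xi(1-\xi)^2$. The left side of (7) is thus at most $\zeta(2-\xi)\le1-(1-\zeta)^2$.

*Case $\xi>1/3$.* We claim that $K\le1+16\xi^2$. By (6), it is enough to show
$$k(y)\le B(\xi):=(1+16\xi^2)\max\{(1-\xi)^2,(1+\xi)^2/100\}.$$
The function $f(\xi)=(1+16\xi^2)(1-\xi)^2$ exceeds $1$ at $1/3$, increases up to $(2+\sqrt2)/8$, and then decreases on the rest of $[1/3,1]$. We have $B=f$ up to $9/11$, and $B$ increases thereafter. Hence $B\ge f(9/11)>0.387$ on $[1/3,1]$. Since $\rho\ge0.54$, we also have $\xi^2\le\frac{23}{27}\cdot\frac{1-y}{y}$. Evaluating at interval endpoints now proves the claim:

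| $y$ in | $\xi\le$ | $B(\xi)\ge$ | $k(y)\le$ |
|---|---|---|---|
| $[0.54,0.565]$ | 1 | 0.387 | 0.386 |
| $[0.565,0.575]$ | 0.810 | 0.415 | 0.409 |
| $[0.575,0.6]$ | 0.794 | 0.470 | 0.464 |
| $[0.6,0.67]$ | 0.754 | 0.610 | 0.603 |
| $[0.67,0.75]$ | 0.650 | 0.950 | 0.736 |
| $[0.75,1]$ | 0.600 | 1 | 1 |

It remains to prove $zP\le1-\rho(1-\zeta)^2$, where $P=16\zeta^2(1-\zeta)^2\le1$. Since $z=1/(1+o\zeta^2)$ and $\rho=o/(1+o)$, this is equivalent to
$$(1-P)+o(2\zeta-P)+o^2\zeta^3(2-\zeta)\ge0.$$
For $\zeta\ge1/2$, every term is nonnegative. For $\zeta<1/2$, put $d=1-2\zeta$. Then
$$1-P=d^2(2-d^2)\ge4\zeta d^2,\qquad P-2\zeta=2\zeta d(1-d-d^2)\le4\zeta^2d.$$
The sum is therefore at least $\zeta(2d-o\zeta)^2\ge0$. ∎

**Proof of Theorem 1.** By Proposition 1, it suffices to prove the guarantee. If $\rho_2=1$, then $r_F\le\delta\le x_0$ and stopping at once is optimal. Assume $\rho=\rho_2<1$.

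For $m\ge x_0$, let $Y(m):=\max\{y\le1:X(y)\le m\}$, so that $Y(m)\ge\rho$. The policy stops when $y_n\le Y(M_n)$. Thus $\tau\le N_\rho$, and the expected reward is at least $\rho x_0$. We may therefore assume $r_F>x_0$.

Call a value above $r_F$ a success. Let $p>0$ be its probability and let $\lambda=\nu p$. Let $J$ and $b$ be the time and value of the first success. The equation for $r_F$ gives $r_F=w\,\mathbb E[b]$. Generate the values before time $J$ from an infinite i.i.d. sequence of failures, independent of $(J,b,U)$. If $p=1$, take this sequence to be zero. We condition on the sequence and on $b$, and show that the expected reward is at least $\rho wb$.

Let $m_n$ be the maximum of $x_0$ and the first $n$ failures. Let $n$ be the first index with $Y(m_n)\ge\delta^{n+1}$, and put $y=\min\{\delta^n,Y(m_n)\}$. Then $y\ge\rho$. On the failure sequence, the policy continues before time $n$, stops at time $n$ exactly when $y_n\le y$, and otherwise stops at time $n+1$. It therefore stops at $N_y$, holding at least $\bar x=\max\{x_0,X(y)\}$.

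Put $z=Y(b)\ge y$. If $J\le N_y$, the policy sees $b$ and stops by time $\max\{J,N_z\}$. The conditional expected reward is thus at least
$$bD(z)+\bar xG_y,\qquad\text{where}\quad D(z):=\mathbb E\big[\delta^{\max\{J,N_z\}};J\le N_y\big].$$
By (3), $D(1)=w(1-G_y)$ and $D(y)=y-G_y$. If $z=1$ or $y\ge\delta$, then $D(z)=D(1)$, and the result follows from (5) and $b\le1$.

Otherwise $z<1$, so $b=X(z)$ by continuity. For $z'\in[y,1]$ we have $N_{z'}\le N_y$, and hence
$$D(1)-D(z')=\mathbb E[(\delta^J-\delta^{N_{z'}})^+]=\mathbb E[(\delta^J-z')^+].$$
The last equality holds because $(\delta^J-\cdot)^+$ is affine between consecutive powers of $\delta$. Thus $D$ is concave on $[y,1]$. With $\omega=(1-z)/(1-y)$, inequalities (4) and (5) give
$$bD(z)+\bar xG_y\ge\rho wb+G_y\Big(\bar x-X(z)\big[(1-\omega)\bar x+\omega S(y)\big]\Big).$$
The last term is nonnegative by Lemma 2. ∎

**Proof of Proposition 2.** Let $\rho$ be the stated root, so that $S(\rho)=x_0$. Exploring $N_\rho$ times earns at least $\rho x_0$. If $r_F>x_0$, define $b$ and $\lambda$ as in the preceding proof. By (4) and $b\le1$, the policy earns at least
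$$\mathbb E[b](\rho-G_\rho)+x_0G_\rho\ge\rho w\,\mathbb E[b]=\rho r_F.$$

Conversely, take $u=1/\ln(1/\rho)>1$ and $\delta$ close to $1$. Let $F$ put mass $p$ on $1$ and the rest on $0$. By (3) and Jensen's inequality, a static policy with $\mathbb E[\delta^\tau]=y$ earns at most $y-(1-x_0)G_y$. As $\delta\to1$, this converges uniformly in $y$ to $y-(e\rho/u)y^u$. The limit is concave and is maximized at $y=\rho$, where it equals $\rho w\le\rho V_F^*$. The asymptotic formula follows from Taylor expansion at $\rho=1/e$. ∎

## B Proofs of Lemma 1 and Proposition 3

**Proof of Lemma 1.** The DM privately simulates a Poisson process of rate $1+\nu$ and runs the rule, exploring once at each simulated arrival. On $[0,s]$, a path with $n$ arrivals has likelihood ratio $\delta^ne^s$ for rate $\nu$ against rate $1+\nu$. Changing measure at the bounded stopping time turns the reward $e^{-s}M_n$ into $\delta^nM_n$. ∎

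**Proof of Proposition 3.** We may assume that $R$ is large. A policy for a fixed large range also covers smaller ranges, after reducing $c$.

Let $\lambda(x)=\nu\,\mathbb P(\tilde v>x)$ for $x\ge x_0$, and let $\lambda(x)=\infty$ for $x<x_0$. Functions of $\lambda$ are extended to $\infty$ by their limits. Integrals are over $x\ge0$, and $\lambda$ abbreviates $\lambda(x)$. Define
$$\Gamma:=\int w(\lambda)\,dx,\qquad q(\lambda):=1-(1+\lambda)e^{-\lambda},\qquad Q(\lambda):=q(\lambda)\Big(\eta+\frac1{1+\lambda}\Big).$$

Clearly $\Gamma\ge x_0$. If $r=r_F>x_0$, then $r=\int_r^\infty\lambda\,dx$, so $\Gamma\ge r\,w(\lambda(r))+r/(1+\lambda(r))=r$. Hence $\Gamma\ge V_F^*\ge1$. Also $(2R-r_F)\lambda(2R)\le r_F\le R$, so $\lambda(2R)\le1$.

*Step 1: the deadline rule.* Let $\sigma$ be its stopping time. Its expected reward is $V_D=\int P_x\,dx$, where $P_x=\mathbb E[e^{-\sigma};\text{selected value}>x]$.

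Fix $x\ge x_0$. Let $\sigma'\ge T(x)$ be the time at which the rule would stop if all values above $x$ were deleted. The first value above $x$ arrives at an exponential time $J$ of rate $\lambda$, independent of $\sigma'$. If $J<\sigma'$, the rule stops by time $\max\{J,T(x)\}$ with a value above $x$. Thus
$$P_x\ge e^{-T(x)}\big(1-e^{-\lambda T(x)}\big)+\mathbb E\int_{T(x)}^{\sigma'}\lambda e^{-(1+\lambda)s}\,ds.$$

For $x_0\le y\le x$, no value in $(y,x]$ arrives by time $1$ with probability $e^{\lambda-\lambda(y)}$. In that event $\sigma'\ge T(y)$. The second term is therefore at least $\gamma_D(x)/e$, where
$$\gamma_D(x):=\lambda(x)\sup_{x_0\le y\le x}e^{-\lambda(y)}\big(T(y)-T(x)\big).$$
For $x<x_0$, we have $P_x\ge e^{-T(x)}$, and we set $\gamma_D(x)=0$.

The first term equals $f(h)/e$, where $h=1-T(x)\in[\eta,2\eta]$ and $f(h)=e^h(1-e^{-(1-h)\lambda})$. We have $f(0)=w(\lambda)+q(\lambda)/(1+\lambda)$ and $f'(0)=q(\lambda)$. For $0\le h\le1/2$,
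$$f''(h)=e^h\big(1-(1+\lambda)^2e^{-(1-h)\lambda}\big)\ge-Cw(\lambda).$$
Taylor's theorem gives
$$eV_D\ge(1-C\eta^2)\Gamma+\int(Q+\gamma_D)\,dx.\tag{8}$$

*Step 2: the tie rule.* Its expected reward $V_T$ satisfies
$$eV_T=\mathbb E[e^{-u}Y_1]+\int\mathbb E\big[e^{-u}(1-e^{-u\lambda});Y_1\le x\big]\,dx.$$
The definition of $u$ gives $uY_1\le2\eta Y_2+4(Y_2-Y_3)$. Counting values above each level shows that
$$\mathbb E[Y_1]=\int(1-e^{-\lambda})\,dx\ge\Gamma,\qquad \mathbb E[Y_2]=\int q\,dx,\qquad \mathbb E[Y_2-Y_3]=\int\tfrac12\lambda^2e^{-\lambda}\,dx.$$
Since $q\ge e^{-\lambda}(\lambda^2/2+\lambda^3/6)$, the last integrand is at most $3q/(1+\lambda)$. Hence $\mathbb E[uY_1]\le12\int Q\,dx$.

Set $\gamma_T(x):=e^{-2}\lambda\,\mathbb E[u;Y_1\le x]$ when $\lambda\le1$, and $\gamma_T(x):=0$ otherwise. Then $eV_T\ge\Gamma+\int(\gamma_T-12Q)\,dx$. Combining this with (8) gives
$$eV_F^{\pi_{\rm tie}}\ge(1-C\eta^2)\Gamma+\frac1{25}\int(Q+\gamma_D+\gamma_T)\,dx.\tag{9}$$

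*Step 3: a gain at each level.* Let $\eta=\kappa L^{-1/3}$ with $0<\kappa\le1/4$, and let $m=\lceil L^{2/3}\rceil$. For large $R$, we have $2^{m+1}\le\sqrt R$. We claim that, with $c$ independent of $\kappa$,
$$Q+\gamma_D+\gamma_T\ge c\kappa L^{-2/3}w(\lambda)\qquad\text{for all }x\ge R^{-1/2}.\tag{10}$$

If $\lambda(x)>1$, this follows from $Q\ge\eta q(1)$. Assume $\lambda(x)\le1$, and put $y=2^{-m}\min\{x,R^2\}\ge1/R$. If $\lambda(y)\le2$, then $\gamma_D(x)\ge\lambda e^{-2}\eta m\ln2/(3L)$, which gives (10).

Now suppose $\lambda(y)>2$. Then $y<2R$, so $x\le R^2$. Define
$$\lambda_j=\lambda(2^{-j}x),\qquad I_j=(2^{-j}x,\,2^{1-j}x].$$
Let $i\in\{1,\dots,m\}$ be the first index with $\lambda_i>2$. There are two cases.

- Suppose $\lambda_{i+2}\le5$. Then $x_0\le2^{-i-2}x$. For $1\le j\le i$, consider the event that by time $1$ exactly two values arrive in $I_j$, and no other value exceeds $2^{-j-2}x$. Its probability is at least $e^{-5}(\lambda_j-\lambda_{j-1})^2/2$. These events are disjoint, and each implies $u=1$ and $Y_1\le x$. Since $\lambda_i-\lambda_0>1$, the Cauchy–Schwarz inequality gives $\mathbb E[u;Y_1\le x]\ge e^{-5}/(2m)$.

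- Suppose $\lambda_{i+2}>5$. Take the first $j\in\{i,i+1,i+2\}$ with $\lambda_j>\lambda_{j-1}+1$. Then $\lambda_{j-1}\le4$. With probability at least $e^{-4}q(1)$, both $Y_1$ and $Y_2$ lie in $I_j$. This includes the case $\lambda_j=\infty$, in which $x_0\in I_j$. Thus $\mathbb E[u;Y_1\le x]\ge e^{-4}q(1)\eta$.

In both cases, $\gamma_T$ gives (10).

Levels below $R^{-1/2}$ contribute at most $R^{-1/2}\le\Gamma/2$ to $\Gamma$. By (9) and (10),
$$eV_F^{\pi_{\rm tie}}\ge\big(1+(c\kappa-C\kappa^2)L^{-2/3}\big)\Gamma.$$
Choosing $\kappa$ to be a small constant completes the proof. ∎

## C Proof of Proposition 4

Let $x_0=1$ and $\delta\ge1/2$, and fix a policy. Write $\Delta_x$ for the point mass at $x$. For $x\ge1$ and a distribution $H$ on $[0,x]$, let $\mathbb P_j^{H,x}$ be the law under which the $j$th value is $x$ and all others are i.i.d. from $H$. Define
$$\Psi(H,x):=\frac1\nu\sum_{n\ge1}\delta^n\sum_{j=1}^n\mathbb P_j^{H,x}(\tau=n)=\frac{1-\delta}{\nu}\sum_{n\ge1}\delta^n\sum_{j=1}^n\mathbb P_j^{H,x}(j\le\tau\le n).\tag{11}$$
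This measures the policy's performance against a very rare prize $x$.

**Lemma 3** *Let $m=\mathbb E_H[\sup_{n\ge0}\delta^nM_n]$, $\lambda=\sqrt{m/x}$ and $F=(1-\lambda/\nu)H+(\lambda/\nu)\Delta_x$. If the policy earns at least $\rho V_F^*$ under $F$, then $\rho\le\Psi(H,x)+3\sqrt{m/x}$.*

**Proof.** Note that $0<\lambda\le1\le\nu$. Generate values from $H$, and overwrite each independently by a prize $x$ with probability $\lambda/\nu$. Waiting for a prize shows that $V_F^*\ge xw(\lambda)$.

Split the policy's reward according to the number of prizes seen before stopping. Paths with no prize contribute at most $m=x\lambda^2$. Paths with one prize contribute at most $x\lambda\Psi(H,x)$. Paths with two or more contribute at most $xw(\lambda)^2\le x\lambda^2$, since $w(\lambda)^2$ is the expected discount at the second prize. Hence $\rho/(1+\lambda)\le\Psi(H,x)+2\lambda$. The claim follows because $\rho\le1$. ∎

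We may assume that $L$ is large. Put $\varepsilon=L^{-2/3}$ and $\beta=\ln(1/\delta)$. Then $\delta\le\nu\beta\le1$ and $\beta^2\le2(1-\delta)^2$. Let $H_\theta$ be the distribution with
$$\mathbb P(\ln\tilde v\le\theta-y)=e^{-\varepsilon\beta y},\qquad y\ge0.$$

*Step 1: separating the prize.* We show that
$$\Psi(H_\theta,e^\theta)\ge\rho-C\varepsilon\qquad\text{for }\theta\in[L/2,L].\tag{12}$$

Let $p_y=\beta e^{-y/3}$ and $\omega(y)=\varepsilon e^{y/3-\varepsilon\beta y}$. Choose $Y$ so that $\int_0^Y\omega(y)\,dy=1$. Then $e^{-Y}\le27\varepsilon^3$. For $0\le y\le Y$, define
$$H^y:=(1-p_y)H_{\theta-Y}+p_y\Delta_{e^{\theta-y}}.$$
Since $\omega(y)p_y=\varepsilon\beta e^{-\varepsilon\beta y}$, we have $H_\theta=\int_0^Y\omega(y)H^y\,dy$.

Apply Lemma 3 to $H^y$ and $x=e^\theta$. The resulting $F$ has $\mathbb P(\tilde v>1)\le\varepsilon\beta L+\beta+1/\nu\le(L+2)/\nu$, so the assumed guarantee applies. Moreover,
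$$\frac mx\le\frac{1+\nu\,\mathbb E_{H^y}[\tilde v]}{e^\theta}\le e^{-\theta}+e^{-4y/3}+\varepsilon e^{-Y}.$$
We have $\int_0^Y\omega(y)e^{-2y/3}\,dy\le3\varepsilon$ and $e^{-\theta/2}\le C\varepsilon$. Averaging over $y$ gives
$$\int_0^Y\omega(y)\Psi(H^y,e^\theta)\,dy\ge\rho-C\varepsilon.\tag{13}$$

We next compare this average with $\Psi(H_\theta,e^\theta)$. Consider an event $E$ determined by private randomization and at most $n$ independent draws from $H=(1-p)H_{\theta-Y}+pH'$, where $H'$ is any distribution. The second derivative of its probability in $p$ is a sum of at most $n(n-1)$ mixed differences, each of absolute value at most $2$. Thus $\mathbb P_H(E)$ is within $n^2p^2$ of its first-order expansion at $H_{\theta-Y}$, and this expansion is affine in $H$.

The distribution $H_\theta$ has this form with $p=\int\omega p_y\,dy$. By Jensen's inequality, $p^2\le\int\omega p_y^2\,dy\le3\varepsilon\beta^2$. The affine terms cancel, so
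$$\Big|\mathbb P_{H_\theta}(E)-\int_0^Y\omega(y)\mathbb P_{H^y}(E)\,dy\Big|\le6n^2\varepsilon\beta^2.$$
Apply this to the events in the second expression of (11), and use $\sum_nn^3\delta^n\le6\delta/(1-\delta)^4$. The left side of (13) then differs from $\Psi(H_\theta,e^\theta)$ by at most $36\varepsilon\beta^2/(1-\delta)^2\le72\varepsilon$. This proves (12).

*Step 2: a constraint on every policy.* Put $W=\varepsilon L/2=L^{1/3}/2$ and $t_n=\beta n$. For $z=\varepsilon(\theta-L/2)\in[0,W]$, let
$$\alpha_n(z):=\beta\sum_{j=1}^n\mathbb P_j^{H_\theta,e^\theta}(\tau=n).$$
By (12) and $\nu\beta\ge\delta$,
$$\sum_{n\ge1}\alpha_n(z)e^{-t_n}\ge\delta(\rho-C\varepsilon).\tag{14}$$

Now draw values i.i.d. from $H_{\theta'}$, where $\theta'\in[L/2,L]$. The event that the $j$th of the first $n$ values is the largest and has logarithm $\theta\le\theta'$ has density $\varepsilon\beta e^{-n\varepsilon\beta(\theta'-\theta)}$. Given this event, the other $n-1$ values are i.i.d. from $H_\theta$. Since $\sum_n\mathbb P(\tau=n)\le1$, we obtain
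$$\sum_{n\ge1}\int_0^Z\alpha_n(z)e^{-t_n(Z-z)}\,dz\le1\qquad\text{for all }Z\in[0,W].\tag{15}$$

*Step 3: a test function.* Let $h(z)=\sin^2(\pi z/W)$ on $[0,W]$, and let $h=0$ elsewhere. Put $D=2\pi^2/W^2=8\pi^2\varepsilon$. Then $h'$ is $D$-Lipschitz and $(h')^2\le2Dh$. Define $I_z(t)=\int_0^\infty e^{-ts}h(z+s)\,ds$. We claim that, for all $t>0$,
$$e^{t-1}I_z(t)\ge g(z):=\big(h(z)+h'(z)-1100D\big)^+.\tag{16}$$

If $h(z)\le1000D$, then $g(z)=0$ and there is nothing to prove. Otherwise, put $d=D/h(z)<10^{-3}$ and $\gamma=h'(z)/h(z)$, so that $\gamma^2\le2d$. Integrating $h(z+s)\ge h(z)+h'(z)s-Ds^2/2$ gives
$$I_z(t)\ge\frac{h(z)}t\Big(1+\frac\gamma t-\frac d{t^2}\Big).$$
The parenthesis is at least $0.8$ for $t\ge1/4$. For $t\le1/4$, monotonicity of $I_z$ then gives
$$e^{t-1}I_z(t)\ge e^{-1}I_z(1/4)\ge(3.2/e)\,h(z)\ge(1+\gamma)h(z).$$
For $t\ge1/4$, put $v=1/t-1$. The bound $e^{t-1}-t\ge(t-1)^2/(2e)$ gives $e^{t-1}/t\ge1+v^2/22$. Therefore
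$$\frac{e^{t-1}I_z(t)}{h(z)}\ge1+\gamma+\gamma v-16d+\frac{v^2}{28}\ge1+\gamma-7\gamma^2-16d\ge1+\gamma-30d.$$
This proves (16).

Finally, multiply (15) by $h(Z)$ and integrate over $Z$. Tonelli's theorem, (16) and (14) give
$$\frac W2\ge\sum_n\int_0^W\alpha_n(z)I_z(t_n)\,dz\ge e\delta(\rho-C\varepsilon)\int_0^Wg(z)\,dz.$$
Since $\int_0^Wg\ge(W/2)(1-2200D)$, we conclude that $\rho\le1/(e\delta)+C\varepsilon$. ∎

## D Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.** *Guarantee.* Let $S_1<S_2<\cdots$ be the simulated arrival times in Lemma 1. The deadline rule stops after the first $n$ with $T(M_n)\le S_{n+1}$. Since $T$ is continuous and nonincreasing, this is a reservation policy.

Take $\eta=\kappa(\ln L)/L$ for a small constant $\kappa$. By (8), it suffices to show that, for large $L$,
$$\int(Q+\gamma_D)\,dx\ge c\,\eta\,\frac{\ln L}{L}\,V_F^*.$$
Write $r=r_F$. If $r\le x_0$ or $\lambda(r)\ge L^{-1/4}$, then $Q\ge\eta q(L^{-1/4})\ge c\eta L^{-1/2}$ on $[0,V_F^*)$, which is enough.

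Otherwise, $\int_r^\infty\lambda\,dx=r$, and the levels $x\ge rL^{1/4}/2$ contribute at least $r/2$ to this integral. At those levels, taking $y=r$ gives $\gamma_D(x)\ge\lambda(x)e^{-1}\eta\ln(L^{1/4}/2)/(3L)$. Integrating proves the bound.

*Limit.* Suppose a reservation policy guarantees $\rho$, with $\delta\ge1/2$. Let $K=\lfloor L/(4\ln L)\rfloor$. For $0\le k\le K$, put
$$b_k=L^{4k}\le R,\qquad N_k=\min\{n\ge1:a_n\le b_k\},\qquad Z_k=\delta^{N_k},$$
with $Z_k=0$ if $N_k=\infty$. Then $N_k\le N_{k-1}$.

Suppose the $j$th value is $b_k$ and all others equal $b_{k-1}$. The policy sees the $j$th value only if $j\le N_{k-1}$, and it then stops no earlier than $\max\{j,N_k\}$. Summing over $j$ and using $\nu\beta\ge\delta$ gives
$$\Psi(\Delta_{b_{k-1}},b_k)\le\delta^{-1}\,\mathbb E[-Z_k\ln Z_k+Z_k-Z_{k-1}].$$

On $[0,1]$, we have $-z\ln z\le1/e-(z-1/e)^2/2$. Put $d_k=\mathbb E[Z_k]-1/e$ and $\epsilon=\delta(\rho-3L^{-2})-1/e$. Lemma 3, with $m\le b_{k-1}$, and Jensen's inequality yield
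$$\epsilon\le d_k-d_{k-1}-d_k^2/2\qquad(1\le k\le K).$$

Let $\psi_k=\min\{k,K+1-k\}$, so that $|\psi_k^2-\psi_{k+1}^2|\le3\psi_k$ for $1\le k\le K$. Multiplying by $\psi_k^2$ and summing by parts gives
$$\epsilon\sum_{k=1}^K\psi_k^2\le1+\sum_{k=1}^K\Big(3\psi_k|d_k|-\tfrac12\psi_k^2d_k^2\Big)\le1+\tfrac92K.$$
Since $\sum_k\psi_k^2\ge K^3/16$, we get $\epsilon\le C/K^2$. Hence
$$\rho\le\frac1{e\delta}+C\Big(\frac{\ln L}{L}\Big)^2.$$
Letting $\delta\to1$ proves the rate. For large $R$ and $\delta$ close to $1$, this bound is below the guarantee in Theorem 2, which proves the last assertion. ∎

**Proof of Corollary 1.** The moment bounds imply $\delta\le V_F^*\le2\nu$. After dividing values by $\delta$, Proposition 3 with $R=2/(1-\delta)$ gives the lower bound.

For the upper bound, suppose a policy guarantees $\rho$ under the moment bounds. Take $R=\nu^{1/(2k)}$. In the problem with outside option $1$, run the policy on the values $\max\{1,\tilde v_n\}$. For every $F$ in Proposition 4, these values have mean at least $1$. Their $k$th moment is at most $1+(L+2)R^k/\nu$, which is at most $2$ for $\delta$ close to $1$. Their benchmark is at least $\delta V_F^*$, so the policy earns at least $\delta\rho V_F^*$. Proposition 4 gives $\delta\rho\le1/(e\delta)+CL^{-2/3}$, where $L=(\ln\nu)/(2k)$. The result follows because $1-\delta=o(L^{-2/3})$. ∎
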